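# Discarding Cuts in Γ-Duality Methods and Superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haugazeau's method maximizes Svaiter's dual function over the cone generated by the current dual variable and a new cut. We ask when it is safe to maximize exactly and to discard older cuts. Consider a reflexive Banach space that is not superreflexive, and any strictly convex, Fréchet differentiable, supercoercive objective that is bounded on bounded sets. For every prescribed schedule that eventually discards each cut, however late, we construct a Lipschitz convex constraint with a Slater point for which the method, with subgradient cuts, has no feasible weak cluster point. This yields a characterization of superreflexivity among reflexive spaces. In contrast, a damped dual step that stores one affine function converges strongly whenever the conjugate of the objective is also Fréchet differentiable. Every reflexive space carries such an objective.

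**Key words:** Γ-duality · superreflexive spaces · convex feasibility · strong convergence · subgradient cuts.

**Mathematics Subject Classification:** 49N15 · 46B20 · 65K10 · 90C25.

## 1 Introduction

A standard way to minimize a convex function $f$ over a convex set $C$ is to minimize it over half-spaces containing $C$, called cuts, and to add a cut at every iteration. The subproblems remain small only if old cuts are discarded. Conditions under which this can be done go back to Topkis [1] and to Eaves and Zangwill [2]. Haugazeau's method [3] uses just two half-spaces. It underlies the strongly convergent methods of Solodov and Svaiter [4], Bauschke and Combettes [5], and Bello Cruz and Iusem [6].

Marques Alves and Melo [7], building on Svaiter's Γ-duality [8], gave a dual description of these methods. The dual variable is an affine function, and Haugazeau's method is their Algorithm B, which maximizes the dual function exactly over a cone with two generators. Their more general Γ-Algorithm allows any dual feasible update. The duality theory applies to arbitrary objectives, but the algorithms in [7] are studied for a squared Hilbert norm, and the example separating the two schemes is only illustrative. This suggests a question: *for general objectives, can other dual updates solve problems that exact maximization cannot, and can a longer memory make up the difference?*

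The convergence theorems we know in Banach spaces are of two kinds. Those that discard cuts regardless of the progress made assume a form of uniform convexity [9–12]. For instance, [12, Condition 3.1] asks that bounded sequences at vanishing Bregman distance be at vanishing norm distance. For the objectives considered here, this forces the space to be superreflexive [13, 14]. The theorems of the second kind, such as [15], work in more general reflexive spaces but keep all cuts. Among related results, Haugazeau's method with extra memory is studied in [16], its slow convergence in [17], and failures of greedy convex approximation for particular norms in [18].

We show that this division is unavoidable. Suppose that iteration $k$ retains all cuts and dual variables with indices between $a_k$ and $k$, where $a_k\to\infty$ is prescribed in advance and may grow arbitrarily slowly. Our main result, Theorem 5.1, states that exact dual maximization then fails in *every* reflexive space that is not superreflexive, for *every* objective in the class described in the abstract. The failure occurs for one Lipschitz convex inequality with a Slater point, and the subgradients used are unique. Thus neither renorming nor another Bregman function in this class can repair the method. On the other hand, Theorem 4.1 shows that an Armijo step in the same two-generator cone converges strongly if the conjugate of the objective is also Fréchet differentiable. The extra freedom of the Γ-Algorithm therefore extends the method from superreflexive spaces to all reflexive ones.

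Section 2 collects the background. Sections 3 and 4 treat exact and damped dual steps, respectively. Section 5 contains the main construction.

## 2 Preliminaries and Notations

Throughout, $X$ is a reflexive real Banach space with dual $X^*$ and closed unit ball $B_X$. We write $\mathcal B(x^k)$ for the set of weak cluster points of $\{x^k\}$, and $\operatorname{cone}D$ for the convex conic hull of $D$. The oscillation of a function on a set is its supremum minus its infimum. The continuous affine functions $\xi=\langle\nabla\xi,\cdot\rangle+\xi(0)$ form a Banach space $\Gamma$ with norm $\|\nabla\xi\|+|\xi(0)|$.

### 2.1 Basic Facts on Γ-Duality for a General Objective

**Definition 2.1.** A function $f:X\to\mathbb R$ is *admissible* if it is strictly convex, Fréchet differentiable, bounded on bounded sets, and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For $\xi\in\Gamma$, let $x(\xi)$ be the unique minimizer of $f+\xi$. An admissible $f$ is *well posed* if $\xi\mapsto x(\xi)$ is norm continuous or, equivalently, if the conjugate of $f$ is Fréchet differentiable.

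From now on, $f$ is admissible. Then $f$ is Lipschitz on bounded sets, $\nabla f$ is norm continuous, and $x(\cdot)$ is bounded on bounded sets. For a nonempty closed convex set $C$, let $\bar x$ be the solution of
$$\min f(x)\quad\text{s.t.}\quad x\in C. \tag{1}$$
The dual problem in the sense of [8] is
$$\max \varphi(\xi)\quad\text{s.t.}\quad \xi\in\Gamma(C), \tag{2}$$
where $\varphi(\xi)=\min_X(f+\xi)$ and $\Gamma(C)=\{\xi\in\Gamma:\xi\le0\text{ on }C\}$. For $z\in X$, put
$$\xi_z:=\langle\nabla f(z),z-\cdot\rangle .$$
Note that $x(\xi_z)=z$, $\xi_z(z)=0$ and $\varphi(\xi_z)=f(z)$.

**Lemma 2.1.** *Let $z\in X$.*

a) *$\varphi\le f(z)$ on $\Gamma(\{z\})$, with equality only at $\xi_z$.*

b) *A subset of $\Gamma(\{z\})$ on which $\varphi$ is bounded below is bounded.*

c) *If $\xi^k\in\Gamma(\{z\})$ and $\varphi(\xi^k)\to f(z)$, then $\xi^k\to\xi_z$.*

*Proof.* Let $\vartheta(r)=\sup_{\|y\|\le r}[f(z+y)-f(z)-\langle\nabla f(z),y\rangle]$. This is finite, and is $o(r)$ as $r\downarrow0$. If $\xi(z)\le0$, the inequalities $\varphi(\xi)\le f(z+y)+\xi(z+y)$ give
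$$|\xi(z)|+r\|\nabla\xi+\nabla f(z)\|\le f(z)-\varphi(\xi)+\vartheta(r),\qquad r\ge0.$$
Taking $r=0$ gives the inequality in a), and $r=1$ gives b). Letting first $k\to\infty$ and then $r\downarrow0$ gives c), which contains the equality case of a). □

The dual strong convergence principle [7, Theorem 4.1] now takes the following form.

**Proposition 2.1.** *Let $f$ be well posed, $\xi^k\in\Gamma(C)$ and $x^k=x(\xi^k)$. If $\xi^k(x^k)\to0$ and $\mathcal B(x^k)\subset C$, then $x^k\to\bar x$.*

*Proof.* Since $f(x^k)=\varphi(\xi^k)+o(1)\le f(\bar x)+o(1)$, the sequence is bounded. Weak lower semicontinuity gives $\liminf f(x^k)\ge f(\bar x)$. Hence $\varphi(\xi^k)\to f(\bar x)$. By Lemma 2.1, $\xi^k\to\xi_{\bar x}$, and so $x^k\to\bar x$. □

**Definition 2.2.** A *cut rule* for $C$ is a map $X\ni x\mapsto\gamma_x\in\Gamma(C)$, bounded on bounded sets, such that
$$x_j\rightharpoonup x\quad\text{and}\quad\limsup_j\gamma_{x_j}(x_j)\le0\qquad\Longrightarrow\qquad x\in C. \tag{3}$$

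**Example 2.1.** Let $C=\{g\le0\}$, where $g:X\to\mathbb R$ is convex and bounded on bounded sets. The *subgradient cuts* $\gamma_x=g(x)+\langle v_x,\cdot-x\rangle$, with $v_x\in\partial g(x)$, form a cut rule. Property (3) follows from the weak lower semicontinuity of $g$.

### 2.2 Basic Facts on Superreflexivity

A Banach space is *superreflexive* if every Banach space finitely representable in it is reflexive. The $\ell_2$-sum of the spaces $\ell_1^n$ is reflexive but not superreflexive.

**Theorem 2.1** (Troyanski [19], Enflo [20], with Asplund's averaging [21]). *Every reflexive space has an equivalent norm which is locally uniformly convex together with its dual norm. Every superreflexive space has an equivalent norm which is uniformly convex and uniformly smooth.*

For either kind of norm, the duality map is a homeomorphism, and $\frac12\|\cdot-x^0\|^2$ is admissible and well posed.

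Put $s_{ij}=1$ if $i\ge j$ and $s_{ij}=-1$ if $i<j$. An *$N$-system* is a tuple of vectors $z=(z_1,\dots,z_N)$ with $N\ge2$. We associate with it the sets
$$\Delta_j(z)=\operatorname{conv}\{s_{ij}z_i:1\le i\le N\},\qquad P(z)=\bigcup_{j=1}^N\big(\Delta_j(z)\cup-\Delta_j(z)\big).$$

**Theorem 2.2** (James, Schäffer and Sundaresan [22, 23]; see [24, Chapter 11]). *If $(Z,|\cdot|)$ is a Banach space that is not superreflexive, then for all $N\ge2$ and $\delta>0$ there is an $N$-system with $|z_i|\le1$ and $|\sum_i s_{ij}z_i|\ge N-\delta$ for $j=1,\dots,N$.*

A norming functional of the $j$th sum is at least $1-\delta$ on each summand. Therefore
$$1-\delta\le|y|\le1\qquad\text{for all }y\in P(z). \tag{4}$$

## 3 Exact Dual Maximization with a Window of Cuts

A *window* is a nondecreasing sequence of integers $a=(a_k)_{k\ge0}$ with $0\le a_k\le k$. Fix a window and a cut rule for $C$.

**Algorithm B($a$):**

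0) Start with $\xi^0=0$ and $k=0$;

1) Compute $x^k=x(\xi^k)$ and $\gamma^k=\gamma_{x^k}$;

2) With $\Sigma_k=\operatorname{cone}\{\xi^j,\gamma^j:a_k\le j\le k\}$, take $\xi^{k+1}=\arg\max_{\Sigma_k}\varphi$. Increase $k$ by one and return to **1**.

The choice $a_k=k$ gives the update of [7, Algorithm B], while $a_k=0$ keeps every cut. The next two propositions are essentially known [7, 9, 15]. We include their short proofs.

**Proposition 3.1.** *Algorithm B($a$) is well defined and $\xi^k=\xi_{x^k}\in\Gamma(C)$. The point $x^{k+1}$ minimizes $f$ over*
$$D_k=\{x:\xi(x)\le0\text{ for all }\xi\in\Sigma_k\}.$$

*Proof.* Inductively, $\Sigma_k\subset\Gamma(C)$, so $D_k\supset C$ is a nonempty polyhedron. Let $z$ minimize $f$ over $D_k$. The KKT conditions for finitely many affine constraints say that $\xi_z\in\Sigma_k$. By Lemma 2.1 a), $\xi_z$ is the unique maximizer. □

**Proposition 3.2.** *The iterates of Algorithm B($a$) converge strongly to $\bar x$ in each of the following cases:*

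i) *$f=\frac12\|\cdot-x^0\|^2$ for a uniformly convex and uniformly smooth norm;*

ii) *$f$ is well posed and $a$ is bounded.*

*Proof.* The point $x^k$ minimizes $f$ over $\{\xi^k\le0\}$, and this set contains $C$ and $x^{k+1}$. Thus $f(x^k)$ is nondecreasing and bounded, and $f(x^k)\le f((x^k+x^{k+1})/2)$. In case i), uniform convexity gives $x^{k+1}-x^k\to0$.

In case ii), the sets $D_k$ are eventually decreasing. Proposition 2.1, applied to their intersection, shows that $\{x^k\}$ converges, so again $x^{k+1}-x^k\to0$.

In both cases, $\gamma^k(x^k)\le\|\nabla\gamma^k\|\,\|x^k-x^{k+1}\|\to0$. Hence $\mathcal B(x^k)\subset C$ by (3), and Proposition 2.1 applies. □

Well-posedness alone is not enough, even on a Hilbert space. The following example shows the mechanism of Section 5 in a simple case.

**Example 3.1.** Let $T(s,t)=(-t,s)$. If $b$ is the normalization of $(1,s)$ in $\ell_p^2$, where $s>0$, and $v$ is its norming functional, then
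$$\langle v,Tb\rangle=\frac{s^{p-1}-s}{1+s^p}=-\langle Tv,b\rangle .$$
Taking $s$ small and then $p$ close to $1$, we obtain for each $n\ge0$ an exponent $p_n\in\,]1,2]$ and such a pair with $\langle v_n,Tb_n\rangle\ge1-4^{-n}$.

Let $X$ be the $\ell_2$-sum of $\mathbb R$ and the planes $\ell_{p_n}^2$. This is a renorming of $\ell_2$. Both $X$ and $X^*$ are locally uniformly convex, since this property passes to $\ell_2$-sums. Hence $f=\frac12\|\cdot\|^2$ is well posed.

For $k=2^n+i$ with $0\le i<2^n$, put $\alpha=i\pi/2^{n+1}$ and
$$y_k=\cos\alpha\,T^kb_n+\sin\alpha\,T^kb_{n+1},\qquad y_k^*=\cos\alpha\,T^kv_n+\sin\alpha\,T^kv_{n+1}.$$
Then $y_k^*$ is the norming functional of the unit vector $y_k$, and
$$\langle y_k^*,y_{k+1}\rangle\ge(1-4^{-n})\cos(\pi/2^{n+1}),\qquad\langle y_{k+1}^*,y_k\rangle\le0.$$
In particular, $\sum_k(1-\langle y_k^*,y_{k+1}\rangle)<\infty$. Thus the numbers $r_1=1$, $r_{k+1}=2r_k/(1+\langle y_k^*,y_{k+1}\rangle)$ increase to a finite limit $r$.

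Set $x_0=0$, $x_k=r_k(1,y_k)$ and $L_k=2r_k-\langle(1,y_k^*),\cdot\rangle$. We have
$$\xi_{x_k}=r_kL_k,\qquad L_k(x_{k+1})=0,\qquad L_{k+1}(x_k)\ge1 .$$
The function $g=\sup_kL_k$ is Lipschitz and convex, and $g(3r,0)<0$. Define a cut rule for $\{g\le0\}$ by $\gamma_{x_k}=L_{k+1}$, with subgradient cuts at all other points. By Lemma 2.1 a), Algorithm B($a$) with $a_k=k$ generates $x^k=x_k$. Since $g(x^k)\ge1$, it does not converge strongly to the solution.

## 4 A Damped Γ-Algorithm in Reflexive Spaces

We keep the cone generated by $\xi^k$ and $\gamma^k$, but replace exact maximization by Armijo's rule [25].

**Algorithm C:**

0) Start with $\xi^0=0$ and $k=0$;

1) Compute $x^k=x(\xi^k)$ and $\gamma^k=\gamma_{x^k}$. Choose $\zeta^k\in\{\gamma^k,-\xi^k\}$ with the larger value at $x^k$, and put $\beta_k=\zeta^k(x^k)$. Stop if $\beta_k\le0$;

2) Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
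$$\varphi(\xi^k+t\zeta^k)\ge\varphi(\xi^k)+t\beta_k/2. \tag{5}$$
Put $\xi^{k+1}=\xi^k+t_k\zeta^k$, increase $k$ by one and return to **1**.

Since $t_k\le1$, we have $\xi^{k+1}\in\operatorname{cone}\{\xi^k,\gamma^k\}\subset\Gamma(C)$. The proof below uses a familiar idea from line search theory: slopes bounded away from zero force a trajectory of finite length.

**Theorem 4.1.** *Let $f$ be well posed. For every nonempty closed convex $C$ and every cut rule for $C$, Algorithm C is well defined. Either it stops at $\bar x$, or $x^k\to\bar x$ and $\xi^k\to\xi_{\bar x}$ in norm.*

*Proof.* If $\beta_k\le0$, then $x^k\in C$ by (3), and $f(x^k)\le\varphi(\xi^k)\le f(\bar x)$. Thus $x^k=\bar x$.

Let $\beta_k>0$. The definition of $\varphi$ gives $\varphi(\xi^k+t\zeta^k)\ge\varphi(\xi^k)+t\,\zeta^k(x(\xi^k+t\zeta^k))$. Hence (5) holds whenever
$$\|\nabla\zeta^k\|\,\|x(\xi^k+t\zeta^k)-x(\xi^k)\|\le\beta_k/2. \tag{6}$$
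By continuity of $x(\cdot)$, the step $t_k$ exists.

Suppose that the algorithm does not stop. The values $\varphi(\xi^k)$ increase to some $\varphi_\infty\le f(\bar x)$, and $\sum t_k\beta_k<\infty$. By Lemma 2.1 b), $\{\xi^k\}$ is bounded. So are $\{x^k\}$, $\{\gamma^k\}$ and $\{\zeta^k\}$.

Assume that $\inf_k\beta_k>0$. Then $\sum t_k<\infty$, so $\xi^k$ and $\xi^k+2t_k\zeta^k$ converge in norm to the same limit. For large $k$, we get $2t_k\le1$ and (6) with $t=2t_k$. This contradicts the choice of $t_k$.

Hence, along a subsequence, $\beta_k\to0$ and $x^k\rightharpoonup x'$. Since $\gamma^k(x^k)\le\beta_k$, (3) gives $x'\in C$. Since $f(x^k)=\varphi(\xi^k)-\xi^k(x^k)\le\varphi_\infty+\beta_k$, we obtain $f(\bar x)\le f(x')\le\varphi_\infty$. Lemma 2.1 c) and well-posedness now give convergence of the whole sequences. □

## 5 Subgradient Cuts in Spaces That Are Not Superreflexive

**Theorem 5.1.** *Let $X$ be reflexive and not superreflexive, let $f$ be admissible, and let $a$ be a window with $a_k\to\infty$. There is a Lipschitz convex function $g:X\to\mathbb R$ with $\inf g<0$ such that Algorithm B($a$), applied to $C=\{g\le0\}$ with subgradient cuts, behaves as follows.*

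i) *$g$ is affine near every $x^k$, so the iterates are uniquely determined.*

ii) *All iterates lie in a bounded closed convex set on which $g\ge1/4$. In particular, $\mathcal B(x^k)\cap C=\emptyset$.*

iii) *$\sup_k\varphi(\xi^k)<\min_Cf$.*

The iterates will take long steps along nearly flat parts of the level sets of $f$, so that $f$ barely increases. Theorem 2.2 supplies finite paths of this kind. To obtain an infinite path, we run through two finite ones simultaneously and slowly shift the weight from one to the other.

The hypotheses of Theorem 5.1 are in force until the end of its proof. After a translation and the addition of a constant, we may assume that $f(0)=\min f=0$.

### 5.1 Level Sets and Flat Systems

For $\lambda\in[1,2]$, let $S_\lambda=\{f\le\lambda\}$. Choose $r,R>0$ with $rB_X\subset S_1\subset S_2\subset RB_X$. Fix $p\in X$ and $u_0\in X^*$ with $\|p\|=2R$, $\|u_0\|=1/(2R)$ and $\langle u_0,p\rangle=1$. The hyperplane $Z=\ker u_0$ is not superreflexive.

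The function $L_0=1-\langle u_0,\cdot\rangle$ takes values in $[\frac12,\frac32]$ on $S_2$. The central projection from $p$,
$$\pi:S_2\to Z,\qquad\pi(x)=p+\frac{x-p}{L_0(x)},$$
is Lipschitz and weakly continuous, and it maps convex sets to convex sets. Moreover,
$$1-\langle u,x\rangle=L_0(x)\big(1-\langle u,\pi(x)\rangle\big)\qquad\text{whenever }\langle u,p\rangle=1. \tag{7}$$
The sets $Q_\lambda=\pi(S_\lambda)$ are convex, weakly compact and contain $rB_Z$. Let $h_\lambda:Z\to\mathbb R$ be the Minkowski functional of $Q_\lambda$.

On $\{1\le f\le2\}$, define $U(x)=\nabla f(x)/\langle\nabla f(x),x\rangle$. The denominator is at least $f(x)\ge1$, so $U$ is bounded and continuous.

**Lemma 5.1.** *There are constants $c,K>0$ such that, for $y\in Z$ and $1\le\lambda\le\lambda'\le2$,*
$$c\|y\|\le h_\lambda(y)\le K\|y\|,\qquad c(\lambda'-\lambda)\|y\|\le h_\lambda(y)-h_{\lambda'}(y)\le K(\lambda'-\lambda)\|y\|. \tag{8}$$
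*If $y\ne0$, there is $x\in\operatorname{span}\{p,y\}$ with $f(x)=\lambda$ and $\pi(x)=y/h_\lambda(y)$ such that $u=U(x)$ satisfies*
$$\langle u,p\rangle=1,\qquad u\le h_\lambda\text{ on }Z,\qquad\langle u,y\rangle=h_\lambda(y).$$

*Proof.* The first bounds in (8) hold because $rB_Z\subset Q_\lambda\subset Q_2$. Let $\mu=\lambda'-\lambda$. Since $f$ is Lipschitz on bounded sets and $\pi(x+z)=\pi(x)+z/L_0(x)$ for $z\in Z$, we have $Q_\lambda+c_1\mu B_Z\subset Q_{\lambda'}$ for a constant $c_1>0$. Since $(\lambda/\lambda')S_{\lambda'}\subset S_\lambda$ and $\pi$ is Lipschitz, we have $Q_{\lambda'}\subset Q_\lambda+K_1\mu B_Z$ for a constant $K_1$. Consequently,
$$(1+c_2\mu)Q_\lambda\subset Q_{\lambda'}\subset(1+K_2\mu)Q_\lambda$$
with positive constants $c_2,K_2$. This proves (8).

Choose $x\in S_\lambda$ with $\pi(x)=y/h_\lambda(y)$; it lies in $\operatorname{span}\{p,y\}$. Extend a subgradient of $h_\lambda$ at $y$ to $u\in X^*$ by setting $\langle u,p\rangle=1$. By (7), $u\le1$ on $S_\lambda$ and $\langle u,x\rangle=1$. Hence $f(x)=\lambda$ and $u$ is a positive multiple of $\nabla f(x)$, which gives $u=U(x)$. □

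The next lemma makes several convex functions almost constant at once. It matters that the finite family is chosen before the functions.

**Lemma 5.2.** *Given $N\ge2$, $m\ge1$ and $\eta>0$, there is a finite family $\mathcal F$ of $N$-systems in $Z$, each satisfying $P(z)\subset\{\frac14\le\|y\|\le1\}$, with the following property. For any convex $1$-Lipschitz functions $G_1,\dots,G_m$ on $Z$, there is $z\in\mathcal F$ such that every $G_l$ has oscillation less than $\eta$ on $P(z)$.*

*Proof.* First fix the functions, normalized by $G_l(0)=0$, and define
$$\Phi(y)=\|y\|+\frac1{6m}\sum_{l=1}^m\Big[(1+G_l(y))_+^2+(1+G_l(-y))_+^2-2\Big].$$
Each bracket is even, convex, nonnegative, and at most $6\|y\|$ on $B_Z$. Thus $\{\Phi\le1\}$ is the unit ball of a norm with $\|y\|\le|y|\le2\|y\|$.

Apply Theorem 2.2 to this norm, with $\delta\le\frac12$. By (4), $\frac14\le\|y\|\le1$ on $P(z)$. Since $\Phi$ is $3$-Lipschitz on $B_Z$ and $\Phi(y/|y|)=1$, we also have $1-3\delta\le\Phi\le1$ on $P(z)$. If $y$ and $y'$ lie in the same set $\pm\Delta_j(z)$, convexity of the terms of $\Phi$ gives
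$$\frac{(G_l(y)-G_l(y'))^2}{12m}\le\Phi(y)+\Phi(y')-2\Phi\Big(\frac{y+y'}2\Big)\le6\delta .$$
All the sets $\Delta_j(z)$ contain $z_N$, and $-z_1\in\Delta_2(z)\cap-\Delta_1(z)$. Hence $G_l$ has oscillation at most $4\sqrt{72m\delta}$ on $P(z)$. This is less than $\eta$ for small $\delta$.

The normalized $m$-tuples form a compact set in the topology of pointwise convergence. By equicontinuity, this is also the topology of uniform convergence on compact sets. The tuples served by a given system therefore form an open set, and a finite subcover yields $\mathcal F$. □

**Lemma 5.3.** *Given integers $N_n\ge2$ and a nonincreasing sequence $\eta_n>0$, $n\ge1$, there are $N_n$-systems $z^n$ in $Z$ such that $P_n:=P(z^n)\subset\{\frac14\le\|y\|\le1\}$ and:*

a) *for all $\lambda\in[1,2]$ and $t\in[0,1]$, the function $(y,y')\mapsto h_\lambda((1-t)y+ty')$ has oscillation at most $\eta_n$ on $P_n\times P_{n+1}$;*

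b) *$|\langle U(x),y\rangle|\le\eta_n$ whenever $y\in P_n$, $x\in\operatorname{span}(\{p\}\cup P_1\cup\dots\cup P_{n-1})$ and $1\le f(x)\le2$.*

*Proof.* We construct finite families $\mathcal F_n$ recursively. Let $E_n$ be the finite-dimensional space spanned by $p$ and all vectors occurring in $\mathcal F_1,\dots,\mathcal F_{n-1}$. For an $N_{n+1}$-system $z'$ in $B_Z$, consider the functions
$$y\mapsto h_\lambda(b+ty),\qquad y\mapsto\langle U(x),y\rangle,\qquad y\mapsto h_\lambda((1-t)y+ty'), \tag{9}$$
where $\lambda\in[1,2]$, $t\in[0,1]$, $b\in E_n\cap B_Z$, $x\in E_n\cap\{1\le f\le2\}$ and $y'\in P(z')$.

These functions are convex and have a common Lipschitz constant. By compactness of the parameter sets, they contain a finite $\eta_n/8$-net for the supremum norm on $B_Z$. Its size can be bounded independently of $z'$, because $y'$ is parametrized, with Lipschitz constant $1$, by coefficients in the unit ball of $\ell_1^{N_{n+1}}$. After rescaling, Lemma 5.2 gives a finite family $\mathcal F_n$ such that, for every $z'$, some $z\in\mathcal F_n$ makes all oscillations of the functions (9) on $P(z)$ at most $\eta_n/2$. Call such a $z$ *compatible* with $z'$.

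Choosing backwards, we obtain arbitrarily long finite sequences $z^n\in\mathcal F_n$ in which each term is compatible with the next. König's lemma gives an infinite one. Item a) follows from the third family in (9) at level $n$ and the first at level $n+1$. Item b) follows from the second family, since $P_n=-P_n$. □

### 5.2 An Infinite Chain of Cuts

**Proposition 5.1.** *There are points $x_k$ with $1\le f(x_k)\le\frac32$ and numbers $\varepsilon_k>0$, $k\ge1$, with $\prod_k(1+\varepsilon_k)\le\frac87$, such that the functions $L_k=1-\langle U(x_k),\cdot\rangle$ vanish at $p$ and satisfy, for every $k\ge1$:*

a) *$L_j(x_k)<0$ for $\max\{1,a_{k-1}\}\le j<k$;*

b) *$L_{k+1}(x_k)>0$, and $L_j(x_k)\le\frac67L_{k+1}(x_k)$ for $0\le j\le k$;*

c) *$\sup_{j>k}L_j(x_k)<(1+\varepsilon_k)L_{k+1}(x_k)$.*

*Proof.* We use a large constant $M\ge1$, depending only on $c$ and $K$, and then a small $\sigma_0$, the reciprocal of an integer. The constants in $O(\cdot)$ depend only on $c$ and $K$. Those in $O_M(\cdot)$ may also depend on $M$.

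*Step 1: the schedule.* Choose $1=k_1<k_2<\cdots$ so that $a_{k-1}\ge k_e$ whenever $k\ge k_{e+1}$. Call $I_e=\{k_e,\dots,k_{e+1}-1\}$ an *epoch*. The indices $j,k$ in a) then belong to the same epoch or to consecutive epochs.

Let $\sigma_n=2^{-n}\sigma_0$. Group consecutive epochs into *stages*, so that stage $n\ge1$ has $\sigma_n^{-1}-1$ epochs. Give these epochs, in order, the parameters $\tau_e=\sigma_n,2\sigma_n,\dots,1-\sigma_n$. Let $N_n$ be the last index in stage $n+1$, and put
$$\delta_n=\sigma_n/N_n^2,\qquad\omega_n=N_n\delta_n=\sigma_n/N_n,\qquad\eta_n=\sigma_n\delta_n^2/N_n .$$
Take systems $z^n$ from Lemma 5.3. When working in stage $n$, we omit the subscript $n$ from these parameters and write
$$z_i(t)=(1-t)z_i^n+tz_i^{n+1},\qquad H(t,\lambda)=h_\lambda(z_1(t)).$$

Let $y\in P_n$ and $y'\in P_{n+1}$. By convexity, the symmetry of these sets and Lemma 5.3 a), both $h_\lambda((1-t)y)$ and $h_\lambda(ty')$ are at most $h_\lambda((1-t)y+ty')+\eta$. One of them is at least $c/8$. For small $\sigma_0$, it follows that
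$$h_\lambda((1-t)y+ty')\ge c/16. \tag{10}$$
By (8), $H$ is $2K$-Lipschitz in $t$ and decreases in $\lambda$ at a rate between $\kappa:=c^2/(16K)$ and $K$.

*Step 2: the points and their normals.* For $k\in I_e$ in stage $n$, define
$$b_k^\nu=(1-\delta)z_k^\nu+\frac\delta N\sum_{i=1}^Ns_{ik}z_i^\nu\in P_\nu\quad(\nu=n,n+1),\qquad y_k=(1-\tau_e)b_k^n+\tau_eb_k^{n+1}.$$
Then $\|y_k-z_k(\tau_e)\|\le2\delta$. Given a level $\lambda_k\in[1,2]$, to be chosen in Step 3, Lemma 5.1 associates with $y_k$ a point $x_k$ and the functional $u_k=U(x_k)$. Put
$$\rho_k=h_{\lambda_k}(y_k)\ge c/16,\qquad\ell_k(t)=\langle u_k,(1-t)b_k^n+tb_k^{n+1}\rangle .$$
The function $\ell_k$ is affine, with slope $q_k=O(1)$, and $\ell_k(\tau_e)=\rho_k$. We claim that, for $t\in[0,1]$ and $i\le N$,
$$|\rho_k-H(\tau_e,\lambda_k)|\le\delta,\qquad\ell_k(t)\le H(t,\lambda_k)+\delta, \tag{11}$$
$$\ell_k(t)\ge-\delta,\qquad|\langle u_k,z_i(t)\rangle-s_{ik}\ell_k(t)|\le\delta. \tag{12}$$

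Lemma 5.3 a) and $u_k\le h_{\lambda_k}$ give (11). They also give, for $v\in P_n$,
$$(1-\tau_e)\langle u_k,v-b_k^n\rangle\le h_{\lambda_k}\big((1-\tau_e)v+\tau_eb_k^{n+1}\big)-\rho_k\le\eta .$$
Thus $u_k\le\ell_k(0)+\eta/\sigma$ on $P_n$. Taking $v=-b_k^n$ shows that $\ell_k(0)\ge-\delta$. Furthermore, $\ell_k(0)$ is an average of the numbers $\langle u_k,s_{ik}z_i^n\rangle$, with weights at least $\delta/N$. Each of these numbers is therefore at least $\ell_k(0)-N\eta/(\sigma\delta)=\ell_k(0)-\delta$. This proves (12) at $t=0$. The same argument works at $t=1$, and interpolation gives the claim.

*Step 3: the levels.* Starting from $\Lambda_1=1$, put
$$\lambda_k=\Lambda_e+M\delta(k-k_e),\qquad k\in I_e .$$
Let $k'$ be the last index of $I_e$, and let $j(e)\in I_e$ minimize $\ell_j(\tau_e+\sigma)$. If $I_e$ ends its stage, put $\Lambda_{e+1}=\lambda_{k'}+M\sigma$. Otherwise, define $\Lambda_{e+1}$ by
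$$H(\tau_{e+1},\Lambda_{e+1})=\ell_{j(e)}(\tau_{e+1})-M\delta. \tag{13}$$
We show inductively that these levels exist, are nondecreasing, and do not exceed $\frac32$. Assume this up to $I_e$.

By (11) and the choice of $j(e)$, the right side of (13) is at most $H(\tau_{e+1},\lambda_{k'})$. By (11) and the Lipschitz bounds in $t$, it is at least $H(\tau_{e+1},\lambda_{k'})-O_M(\sigma)$. Since $H$ decreases in $\lambda$ at rate at least $\kappa$, for small $\sigma_0$ equation (13) has a solution with $0\le\Lambda_{e+1}-\lambda_{k'}=O_M(\sigma)$. In either case, the levels of $I_{e+1}$ exist and are at most $2$.

Write $H_e=H(\tau_e,\Lambda_e)$. By (11), $\rho_k=H_e+O_M(\omega)$ for $k\in I_e$. If $I_e$ and $I_{e+1}$ are in the same stage, (13) gives $H_{e+1}=H_e+\sigma q_{j(e)}+O_M(\omega)$. Therefore
$$\ell_k(\tau_e)=H_e-\sigma(q_k-q_{j(e)})+O_M(\omega),\qquad k\in I_{e+1}. \tag{14}$$
By (11), the left side is at most $H_e-\kappa(\Lambda_{e+1}-\Lambda_e)+\delta$. Taking $k=j(e+1)$, we obtain
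$$\kappa(\Lambda_{e+1}-\Lambda_e)\le\sigma\big(q_{j(e+1)}-q_{j(e)}\big)+O_M(\omega). \tag{15}$$
The slopes telescope, a stage has at most $N$ epochs, and $N\omega=\sigma$. Hence the level rises by $O_M(\sigma_n)$ over any initial part of stage $n$, and by $M\sigma_n$ on passing to the next stage. All levels constructed so far are thus at most $1+O_M(\sigma_0)\le\frac32$. This completes the induction.

For later use, if $k\in I_e$ and $I_{e+1}$ is in the same stage, then (11) also gives
$$\sigma(q_k-q_{j(e)})=\ell_k(\tau_{e+1})-H_{e+1}+O_M(\omega)\le K(\Lambda_{e+1}-\Lambda_e)+O_M(\omega). \tag{16}$$

*Step 4: the retained cuts.* For $j\ge0$ and $k\ge1$, put $V(j,k)=\rho_k-\langle u_j,y_k\rangle$. By (7),
$$L_j(x_k)=\frac{L_0(x_k)}{\rho_k}\,V(j,k). \tag{17}$$
The factor is positive and does not depend on $j$. To prove a), let $j\in I_e$ be in stage $n$, and let $k>j$ belong to $I_e\cup I_{e+1}$. We apply (11) and (12) in three cases.

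If $k\in I_e$, then $\lambda_k\ge\lambda_j+M\delta$, so
$$\langle u_j,y_k\rangle\ge H(\tau_e,\lambda_j)-O(\delta)\ge\rho_k+\kappa M\delta-O(\delta).$$
If $k\in I_{e+1}$ is in the same stage, then (13) gives
$$\langle u_j,y_k\rangle\ge\ell_j(\tau_{e+1})-O(\delta)\ge H_{e+1}+M\delta-O(\delta)\ge\rho_k+M\delta-O(\delta).$$
If $I_{e+1}$ begins the next stage, then $k\le N$, and both $y_k$ and $z_k(\tau_e)$ are within $O(\sigma)$ of $z_k^{n+1}$. Since $\lambda_k\ge\lambda_j+M\sigma$,
$$\langle u_j,y_k\rangle\ge H(\tau_e,\lambda_j)-O(\sigma)\ge\rho_k+\kappa M\sigma-O(\sigma).$$
None of these error constants depends on $M$. We fix $M$ so large that $V(j,k)<0$ in all three cases. This proves a).

*Step 5: all earlier cuts.* Let $1\le j\le k$, with $j$ in stage $m$ and $k$ in stage $n$, and let $\nu\in\{n,n+1\}$. If $\nu\ge m+2$, Lemma 5.3 b) gives $|\langle u_j,z_k^\nu\rangle|\le\eta_\nu$. Otherwise $\nu\in\{m,m+1\}$ and $k\le N_m$, so (12) gives $\langle u_j,z_k^\nu\rangle\ge-2\delta_m$. Hence $\langle u_j,y_k\rangle\ge-O(\sigma_0)$. Also $\langle u_0,y_k\rangle=0$. For small $\sigma_0$, we conclude that
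$$V(j,k)\le\tfrac32\rho_k,\qquad0\le j\le k. \tag{18}$$

*Step 6: the later cuts.* Let $k$ be in stage $n$. For $j>k$, we have $\lambda_j\ge\lambda_k$, so
$$V(j,k)\le\rho_k+h_{\lambda_k}(-y_k)\le2\rho_k+\eta. \tag{19}$$
Write $V(k+1,k)=2\rho_k-d_k$, where $d_k=\rho_k+\langle u_{k+1},y_k\rangle\ge-\eta$. We claim that the sum of the $d_k$ over stage $n$ is at most $O_M(\sigma)$.

If $k\in I_e$ and $k+1$ is in the same stage, (12) gives $d_k=\rho_k-\ell_{k+1}(\tau_e)+O(\delta)$. This is $O_M(\omega)$ if $k+1\in I_e$. If $k+1\in I_{e+1}$, then (14) gives
$$d_k=\sigma(q_{k+1}-q_{j(e)})+O_M(\omega).$$
When $I_{e+1}$ ends the stage, we bound this single term by $O_M(\sigma)$. Otherwise, (16) applied to $I_{e+1}$ yields
$$d_k\le\sigma\big(q_{j(e+1)}-q_{j(e)}\big)+K(\Lambda_{e+2}-\Lambda_{e+1})+O_M(\omega),$$
and these bounds telescope to $O_M(\sigma)$.

It remains to consider the last index $k$ of the stage. Here $y_k$ and $y_{k+1}$ are within $O(\sigma)$ of $z_k^{n+1}$ and $z_{k+1}^{n+1}$, respectively. Thus both $\rho_k$ and $\rho_{k+1}$ equal $h_{\lambda_k}(z_1^{n+1})+O_M(\sigma)$. By (12) in stage $n+1$, with $t=0$, we have $\langle u_{k+1},y_k\rangle=-\rho_{k+1}+O(\sigma)$. So $d_k=O_M(\sigma)$, and the claim follows.

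For $k$ in stage $n$, put $\varepsilon_k=(d_k+2\eta_n)/\rho_k>0$. The claim gives $\sum_k\varepsilon_k=O_M(\sigma_0)$. For small $\sigma_0$, we therefore have $\prod_k(1+\varepsilon_k)\le\frac87$ and $V(k+1,k)\ge\frac74\rho_k$. Now b) follows from (17) and (18). Finally, (19) gives
$$\sup_{j>k}V(j,k)\le V(k+1,k)+d_k+\eta_n<(1+\varepsilon_k)V(k+1,k),$$
which is c). □

### 5.3 The Constraint Function

*Proof of Theorem 5.1.* Take the chain from Proposition 5.1 and put $x_0=0$. Define
$$w_0=\tfrac12,\qquad w_1=1,\qquad w_2=\tfrac{99}{100},\qquad w_{k+2}=\frac{w_{k+1}}{1+\varepsilon_k}\quad(k\ge1).$$
Then $\frac67<w_j\le1$ for $j\ge1$. Let
$$g=\sup_{j\ge0}w_jL_j .$$
The gradients of the $L_j$ are uniformly bounded and $L_j(0)=1$, so $g$ is finite, convex and Lipschitz. Since $L_j(2p)=-1$, we have $g(2p)=-\frac12$. On $S_2$, we have $g\ge w_0L_0\ge\frac14$.

We claim that, for every $k\ge0$,
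$$\sup_{j\ne k+1}w_jL_j(x_k)<w_{k+1}L_{k+1}(x_k).$$
For $k=0$, this follows from the choice of weights. For $k\ge1$, use Proposition 5.1 b) when $j\le k$, and use c) with $w_j\le w_{k+2}$ when $j\ge k+2$. By the uniform Lipschitz bound, $g=w_{k+1}L_{k+1}$ near $x_k$. This function is therefore the only subgradient cut at $x_k$.

We prove by induction that $\xi^k=\xi_{x_k}$, and hence $x^k=x_k$. This is clear for $k=0$. For $j\ge1$, $\xi_{x_j}$ is a positive multiple of $L_j$. If the assertion holds up to $k$, then
$$\Sigma_k=\operatorname{cone}\{L_j:\max\{1,a_k\}\le j\le k+1\}.$$
This cone contains $\xi_{x_{k+1}}$. By Proposition 5.1 a), all its elements are nonpositive at $x_{k+1}$. Lemma 2.1 a) gives $\xi^{k+1}=\xi_{x_{k+1}}$, which completes the induction and proves i).

The iterates lie in $S_2$, which proves ii). Finally, $C\cap S_2=\emptyset$, so $\varphi(\xi^k)=f(x_k)\le\frac32<2<\min_Cf$. □

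**Remark 5.1.** Among the retained half-spaces, only the newest is active at $x^{k+1}$, and it is kept as $\{\xi^{k+1}\le0\}$. Thus the failure occurs although no active half-space is ever discarded.

**Corollary 5.1.** *For a reflexive space $X$ and a window $a$, the following are equivalent.*

1. *For some admissible $f$, Algorithm B($a$) converges strongly to the solution of (1) for every nonempty closed convex $C$ and every cut rule.*
2. *For some admissible $f$, Algorithm B($a$) with subgradient cuts has a weak cluster point in $\{g\le0\}$ for every Lipschitz convex $g$ with $\inf g<0$.*
3. *$X$ is superreflexive or $a$ is bounded.*

*For Algorithm C, the analogue of 1 holds in every reflexive space.*

*Proof.* Clearly 1 implies 2, and 2 implies 3 by Theorem 5.1. Theorem 2.1 and Proposition 3.2 show that 3 implies 1. The last assertion follows from Theorems 2.1 and 4.1. □

## 6 Concluding Remarks

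Algorithm C and the Algorithm B of [7] store the same information and move within the same dual cone, and the latter takes the best step in that cone. Nevertheless, with a suitable admissible objective, Algorithm C works in every reflexive space, whereas Algorithm B can be made to work only in superreflexive ones. No prescribed schedule that eventually discards each cut removes this restriction.

Theorem 5.1 does not cover rules that keep a cut until the objective has risen sufficiently, in the spirit of [2], or objectives that are unbounded on bounded sets. It would be interesting to know in which spaces an adaptive rule of this kind can succeed with a bounded number of stored cuts.
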